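# The Critical Sample Size of Multinomial Logistic Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning with the Fisher Information Ratio (FIR) rests on excess risk bounds of order $\mathrm{FIR}/n$, which hold once $n$ exceeds a threshold. We determine the smallest possible threshold for a well-specified $c$-class logistic model with standard Gaussian points in $\mathbb R^d$ and no distribution shift. Let $B$ be the signal strength and $k=\min\{d,c-2\}$. For each fixed $c\ge4$ the threshold has order $B^kd$, compared with $Bd$ for two classes. Maximum likelihood attains it, and no estimator that returns a logistic model does better. For all $n\ge B^2d$ we also find the minimax excess risk up to logarithmic factors, jointly in $n$, $d$ and $B$. Finally, the worst-case inverse curvature has order $B^{k+2}$. This corrects a published $B^3$ bound, which we recover when no class is rare.

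## 1 Introduction

Fisher information methods for active learning choose points by minimizing a proxy for the excess risk. Suppose that the classifier is evaluated on a distribution $p$ and trained on $n$ points from $q$, with Fisher matrices $\mathbf H_p$ and $\mathbf H_q$. The proxy is $\mathrm{FIR}=\mathrm{Trace}(\mathbf H_q^{-1}\mathbf H_p)$. Chen and Biros [1] base their FIRAL algorithm on a bound of order $\mathrm{FIR}/n$ for the maximum likelihood estimator (MLE) in multinomial logistic regression. Their sample threshold grows with an inverse curvature $\rho$. For Gaussian points they state that $\rho\lesssim B^3$, so the threshold would be polynomial in $B$, with degree independent of the number of classes.

We ask how far the threshold can be lowered. We take $q=p=\mathcal N(0,\mathbf I_d)$, so that FIR is the number of parameters. Even here the degree must grow with the number of classes, and we find it exactly.

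The closest results concern two classes. Ostrovskii and Bach [2] obtained a threshold polynomial in $B$, and [3, 4] gave nearly optimal estimation rates. Chardon, Lerasle and Mourtada [5] proved that the MLE has excess risk $O(d/n)$ once $n\gtrsim Bd$, which is also the threshold for its existence. Chen and Mazumdar [6] found the minimax parameter error in that regime. For several classes, [7, 8] give proportional asymptotics at fixed signal strength. The general FIR bounds of [9, 10] have thresholds that depend on regularity constants.

Hazan, Koren and Levy [11] proved lower bounds for proper logistic learners using adversarial distributions. Foster et al. [12] showed that improper learners avoid those bounds. Our lower bound also exploits properness, but the model is correct and the design is Gaussian.

The obstruction is geometric. A class whose parameter vector lies in or near the convex hull of the others can be very rare. The sample then does not reveal where that class occurs. A logistic model that misplaces it gives it exponentially small probability there. The model cannot cover all possible locations without blurring the boundaries between the common classes.

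**Our Contributions.** ❶ In §3 we determine the critical sample size, and the minimax excess risk for $n\ge B^2d$. ❷ We also give the sharp worst-case value of $\rho$, and a bound on $\rho$ in terms of class probabilities. ❸ In §4 we construct the hard instances.

## 2 Problem Formulation

Let $d\ge2$ and $c\ge3$. A parameter $\theta$ has rows $\theta_1,\dots,\theta_c\in\mathbb R^d$ and gives class $i$ the probability
$$h_i(x,\theta)=\frac{e^{\theta_i\cdot x}}{\sum_l e^{\theta_l\cdot x}}.$$
Only differences of rows matter. For $B\ge1$ define
$$\Theta_B=\{\theta:|\theta_i-\theta_j|\le B\text{ for all }i,j\}.$$
We observe $n$ independent pairs with $x\sim\mathcal N(0,\mathbf I_d)$ and $y\sim h(x,\theta_*)$, where $\theta_*\in\Theta_B$. The excess log-likelihood risk is
$$R(\theta_*,\theta)=\mathbb E\,\mathrm{KL}\big(h(x,\theta_*)\,\|\,h(x,\theta)\big).$$
Let $\mathbf H_p$ be its Hessian at $\theta_*$ in the parametrization $\theta_c=0$. As in [1], put $\tilde d=d(c-1)$ and $\rho(\theta_*)=1/\lambda_{\min}(\mathbf H_p)$. Here $\mathrm{FIR}=\tilde d$.

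**Notation:** Throughout, $k=\min\{d,c-2\}$. We write $\gamma$ for the standard Gaussian measure, $P_n$ for the sample average and $Q_n$ for the average negative log-likelihood. Constants $C$ (large), $\kappa$ (small), and those hidden in $\lesssim$ and $\asymp$ depend only on $c$ unless stated otherwise.

**Estimators.** An estimator is any map, possibly randomized, from the sample to a parameter $\hat\theta$. It may know $B$ and the design, and its output need not lie in $\Theta_B$. We consider two problems.

- **Problem 1:** From which sample size on can an estimator guarantee $R\lesssim\mathrm{FIR}/n$?
- **Problem 2:** What is the best guarantee before that point?

## 3 Excess Risk Bounds

Both answers are governed by
$$\Phi=\frac dn+B\Big(\frac dn\Big)^{1+1/k}+\frac1n\min\Big\{B,\frac{B^k}{n}\Big\}.\tag{1}$$

**Theorem 1.** Let $c\ge4$. Suppose that
$$n\ge B^2d,\qquad\text{or}\qquad k=2\ \text{ and }\ n\ge B^{3/2}d.\tag{2}$$
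For every estimator there is $\theta_*\in\Theta_B$ such that $R(\theta_*,\hat\theta)\gtrsim\Phi$ with probability at least $1/(2c)$.

**Theorem 2.** Let $\theta_*\in\Theta_B$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.

1. If $n\ge CB^k(d+\log(1/\delta))$, the MLE exists and has $R\lesssim(d+\log(1/\delta))/n$.
2. If $n\ge d$, the MLE constrained to $\Theta_B$ has $R\lesssim\Phi\log^4(2nB/\delta)$.

The proofs are in Appendices B, C and D. The theorems solve Problem 2 in the range (2), up to logarithms. For example, fix $d\ge c-2\ge3$. The rate is $B/n$ from $n=B^2$ to $n=B^{c-3}$, then $B^{c-2}/n^2$ until $n=B^{c-2}$, and $1/n$ afterwards. For Problem 1 no logarithm is lost.

**Corollary 3.** Let $c\ge4$ and $M\ge C$. Let $n_*$ be the least integer such that, for every $n\ge n_*$, some estimator achieves $R\le M\cdot\mathrm{FIR}/n$ with probability at least $1-1/(4c)$ at every $\theta_*\in\Theta_B$. For $B\ge B_0(c,M)$,
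$$n_*\asymp B^{\min\{d,c-2\}}\,d,$$
with constants depending only on $c$ and $M$.

*Proof.* Theorem 2(1) gives the upper bound. For the lower bound take $n=\lfloor\kappa B^kd\rfloor$, which satisfies (2) for large $B$. Then $\Phi\ge\kappa^{-1/k}d/n$. Choose $\kappa$ small in terms of $c$ and $M$ and apply Theorem 1. ∎

It matters that the output is a logistic model. The mixture estimator of Yang and Barron [13], applied to a net of $\Theta_B$, has expected excess risk $O(\tilde d\log(nB)/n)$ for $n\ge d$.

**The parameter $\rho$.** Let $\pi_i=\mathbb P(y=i)$. The next result is proved in Appendix E.

**Theorem 4.** We have $\sup_{\theta_*\in\Theta_B}\rho(\theta_*)\asymp B^{k+2}$. Moreover, for every $\theta_*\in\Theta_B$ and every perturbation $\Delta$,
$$\|\Delta\|_{\mathbf H_p}^2\ge\frac1{12B^3}\sum_{i<j}\pi_i\pi_j|\Delta_i-\Delta_j|^2.\tag{3}$$
In particular, $\rho\le12B^3/\min_{i<c}\pi_i\pi_c$.

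The Gaussian design proposition in [1, Appendix D] asserts $\rho\lesssim B^3$ without a condition on $\pi$. By Theorem 4 this is true for $c=3$ and false for every $c\ge4$. Its proof replaces $h_ih_c$ by $e^{-|\theta_{*,i}\cdot x|}$, which neglects the other classes in the denominator.

Corollary 3 and Theorem 4 also show that a condition $n\gtrsim\rho^ad$ cannot ensure the FIR bound when $a<k/(k+2)$. Thus no exponent below one works for all $c$.

## 4 Lower Bounds via Hidden Classes

### 4.1 The construction

Let $v_0,\dots,v_k$ be unit vectors spanning a $k$-dimensional subspace $W$, with $v_i\cdot v_j=-1/k$ for $i\ne j$. Write $z=P_Wx$. The simplex with these vertices has inradius $1/k$, so
$$\max_jv_j\cdot z\ge|z|/k.\tag{4}$$
The parameter $\theta(\beta,a)$ has $k+1$ *visible* classes, indexed by $0,\dots,k$, with rows $\beta v_j$. The other $c-k-1\ge1$ classes are *hidden*, and all have row $a$.

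Put $b=B/2$. The true parameter will be $\theta(b,a)$ with $|a|\le b$, which lies in $\Theta_B$. Let $g(x)$ be its total probability of a hidden label, and let $\psi(x)=\max_j(bv_j-a)\cdot x$. Then
$$g\le c\min\{1,e^{-\psi}\},\qquad g\ge e^{-3}/c\quad\text{when }\psi\le3.\tag{5}$$

Convexity and symmetry will reduce every estimator to the form $\theta(\beta,\hat a)$. A large $|\beta|$ is then penalized on the hidden class, and a small $|\beta|$ on the visible boundaries.

**Lemma 5.** For every $C_0$ there is $C_1$ with the following property. Let $\mu,\lambda\in(0,1]$ satisfy $b\lambda\ge C_1$ and $\mu\lambda b^2\le1$. Suppose that
$$\mathbb Eg\le C_0\mu,\qquad\gamma\{\psi\le3,\ |z|\ge\lambda,\ \hat a\cdot x\le0\}\ge\mu/C_0.\tag{6}$$
Then $R(\theta(b,a),\theta(\beta,\hat a))\gtrsim\mu\lambda b$ for every $\beta\in\mathbb R$. The constants depend only on $c$ and $C_0$.

### 4.2 Hiding a class near a facet

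We first put $a$ near the center of an unknown facet. Its distance from the facet is chosen so that the sample is unlikely to contain a hidden label.

**Proposition 6.** Under the assumptions of Theorem 1, suppose that $\min\{B,B^k/n\}\ge C$. For every estimator, some $\theta_*\in\Theta_B$ gives $R\gtrsim n^{-1}\min\{B,B^k/n\}$ with probability at least $1/(2c)$.

### 4.3 Hiding a class above the simplex

To gain the factor $d$ in the threshold, we move $a$ from the center of the simplex in an unknown direction orthogonal to $W$. Hidden labels now appear, but too few to locate that direction.

**Proposition 7.** Under the assumptions of Theorem 1, suppose that $d\ge2c+64$ and $B(d/n)^{1/k}\ge C$. For every estimator, some $\theta_*\in\Theta_B$ gives $R\gtrsim B(d/n)^{1+1/k}$ with probability at least $1/2$.

Theorem 1 follows from these propositions and the parametric lower bound $d/n$.

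## 5 Conclusions

With Gaussian points and $c\ge4$ classes, a uniform guarantee of order $\mathrm{FIR}/n$ begins at $n\asymp B^{\min\{d,c-2\}}d$. Neither a sharper analysis nor another method of fitting the model can lower this threshold. A learner that draws a Gaussian pool and labels part of it is also an estimator. Theorem 1 therefore bounds its population risk, with $n$ equal to the pool size.

The results have limitations. We do not track the constants in $c$, Theorem 2(2) loses logarithms, and we do not determine the minimax risk outside (2). We also do not treat risk measured on the finite pool itself.

# Appendix

Appendix A collects properties of the model. Appendix B proves the lower bound, Appendices C and D prove the upper bounds, and Appendix E treats $\rho$.

## A Properties of the model

### A.1 Pairwise measures

Write $h_i=h_i(x,\theta_*)$, $w_{ij}=\mathbb Eh_ih_j$ and $w=\min_{i\ne j}w_{ij}$. Let $\mathbb E_{ij}$ denote expectation under $h_ih_j\,d\gamma/w_{ij}$, and let $\|u\|_{ij}^2=\mathbb E_{ij}(u\cdot x)^2$. With $\Delta_{ij}=\Delta_i-\Delta_j$,
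$$\|\Delta\|_{\mathbf H_p}^2=\mathbb E\,\mathrm{Var}(\Delta_y\cdot x\mid x)=\sum_{i<j}w_{ij}\|\Delta_{ij}\|_{ij}^2.\tag{7}$$
Put $\phi(t)=\min\{t^2,1\}$ and $D_\Delta(x)=\mathrm{KL}(h(x,\theta_*)\|h(x,\theta_*+\Delta))$.

**Lemma 8.** The following hold with universal constants.

1. $(\mathbb E_{ij}|u\cdot x|^r)^{1/r}\le Cr\|u\|_{ij}$ for $r\ge2$, and $\mathbb E_{ij}\phi(u\cdot x)\ge\kappa\,\phi(\|u\|_{ij})$.
2. $\|u\|_{ij}^2\ge|u|^2/(2B^2)$.
3. $\frac18\sum_{i<j}h_ih_j\phi(\Delta_{ij}\cdot x)\le D_\Delta(x)\le2\sum_{i<j}h_ih_j(\cosh(\Delta_{ij}\cdot x)-1)$.

*Proof.* (1) Each $\log h_i$ is concave, so $h_ih_j\,d\gamma$ is log-concave. The first inequality is Borell's moment bound for log-concave probability measures [14]. The second follows from $r=4$ and the Paley–Zygmund inequality.

(2) Write the density as $e^{-U}$ and take $|u|=1$. Then $\partial_u^2U=1+2\mathrm{Var}(\theta_{*,y}\cdot u\mid x)\le2B^2$. Integration by parts gives $\mathbb E_{ij}[(u\cdot x)\partial_uU]=1$ and $\mathbb E_{ij}(\partial_uU)^2=\mathbb E_{ij}\partial_u^2U$. Apply Cauchy–Schwarz.

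(3) Fix $x$. Let $Z$ be $\Delta_y\cdot x$ minus its mean, and let $Z'$ be an independent copy. Then $D_\Delta=\log\mathbb Ee^Z$. Since $e^t-1-t\ge\phi(t)/3$,
$$D_\Delta\ge\tfrac14\mathbb E\phi(Z)\ge\tfrac1{16}\mathbb E\phi(Z-Z').$$
Jensen's inequality gives $D_\Delta\le\mathbb Ee^{Z-Z'}-1$. Expand both bounds as sums over pairs. ∎

### A.2 Where two classes compete

For $\theta\in\Theta_B$, define the *deficit* $m_i(x)=\max_l(\theta_l-\theta_i)\cdot x$. It is convex and positively homogeneous, and
$$e^{-m_i(x)}/c\le h_i(x,\theta)\le e^{-m_i(x)}.\tag{8}$$

Let $A$ have rows $\theta_l-c^{-1}\sum_j\theta_j$, and let $V$ be its row space. Then $\dim V\le k+1$. Denote the singular values by $s_1\ge s_2\ge\cdots$, padded with zeros, and the right singular vectors by $e_l$. Put $\bar s_l=\max\{s_l,1\}\lesssim B$. We use two kinds of boxes in $V$.

If $s_{k+1}\le1$, set
$$F=\{z\in V:|e_l\cdot z|\le1/\bar s_l\text{ for }l\le\dim V\},\qquad\mathrm{vol}(F)\asymp\frac1{\bar s_1\cdots\bar s_k}.\tag{9}$$
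On $F$ we have $|z|+|Az|\lesssim1$.

If $s:=s_{k+1}>1$, then $k=c-2$ and $A$ maps $V$ bijectively onto $\mathbf 1^\perp$. For a class $i$ and $1\le r\le s$, set
$$F_r=\{z\in V:-r\le(\theta_l-\theta_i)\cdot z\le0\text{ for all }l\},\qquad\mathrm{vol}(F_r)\asymp\frac{r^{k+1}}{s_1\cdots s_ks}.\tag{10}$$
On $F_r$ we have $m_i=0$, $|Az|\lesssim r$ and $|z|\lesssim r/s\le1$.

Statements about one or two parameters involve only a subspace of dimension $\min\{d,2c\}$. Restricting to it leaves $k$ unchanged. In volume arguments we may therefore assume $d\le2c$, so that $\gamma$ and volume are comparable on balls of radius $C$.

**Lemma 9.** Let $\theta\in\Theta_B$ and $i\ne j$. If $d\le2c$, the set $\{|x|\le1,\ m_i\le1,\ m_j\le1\}$ has volume $\gtrsim B^{-k}$. Consequently $w\gtrsim B^{-k}$ in every dimension.

*Proof.* If $s_{k+1}\le1$, take $F$. Otherwise take the part of $F_s$ where $(\theta_j-\theta_i)\cdot z\ge-1$. It has volume $\asymp s^{k-1}/(s_1\cdots s_k)$. In either case the volume is $\gtrsim B^{-k}$, and $|z|,m_i,m_j\lesssim1$ on the set. Take its product with the unit ball of $V^\perp$ and shrink by a constant factor. The bound on $w$ follows from (8). ∎

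## B Proofs of Section 4

### B.1 Proof of Lemma 5

Put $J=\log(100c)$.

**Case $|\beta|\ge b/J$.** Let $\hat g$ be the fitted hidden probability. On the set in (6), inequality (4) applied to $\pm z$ gives $\hat g\le ce^{-b\lambda/(Jk)}$. Merge the labels into visible and hidden. By data processing and (5), the divergence at such a point is at least
$$g\log(1/\hat g)-\log2\gtrsim b\lambda,$$
provided $C_1$ is large. Integrating gives the claim.

**Case $|\beta|<b/J$.** Consider
$$S=\{x:(v_0-v_j)\cdot x\ge J/b\text{ for all }j\ge1,\quad(v_0-v_1)\cdot x\le2J/b\}.$$
These $k$ linear forms have a nondegenerate Gaussian law depending only on $k$. Since $b\ge C_1$, we have $\gamma(S)\gtrsim1/b$. On the other hand,
$$\gamma\{g>0.01\}\le100C_0\mu\le100C_0/(C_1b).$$
For large $C_1$, the set $S\cap\{g\le0.01\}$ therefore has measure $\gtrsim1/b$.

On this set the true probability of class $0$ is at least $0.99/(1+ke^{-J})>0.98$. Its fitted probability is at most $1/(1+e^{-2})<0.89$. Pinsker's inequality gives $R\gtrsim1/b\ge\mu\lambda b$. ∎

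### B.2 Proof of Proposition 6

Set $\mu=\kappa/n$ with $\kappa\le2^{-k}$, and $\lambda=\min\{1,\mu b^{k-1}\}$. Then $b\lambda\asymp\min\{B,B^k/n\}$, which we may assume is large. Also $\mu\lambda b^2\le1$ by (2); for $k=2$ use $\mu\lambda b^2\le\mu^2b^3$.

The candidate hidden rows are $a_j=-(b/k+t)v_j$ for $0\le j\le k$, with $t$ chosen below.

**step 1.** We verify (6) for $a=a_0$ and $\hat a=0$, with $C_0$ independent of $\kappa$. Write $z=-\xi v_0+z'$ with $z'\perp v_0$. Then
$$\psi=\max\Big\{b\max_{j\ge1}v_j\cdot z'-t\xi,\ -(b+b/k+t)\xi\Big\},$$
and $|z'|/k\le\max_{j\ge1}v_j\cdot z'\le|z'|$.

If $\lambda=1$, take $t=b\mu^{1/(k-1)}\in[1,b/2]$. Since $t\ge1$, (5) gives $g\le c\exp(\xi-b|z'|/(kt))$. Hence $\mathbb Eg\lesssim(t/b)^{k-1}=\mu$. The set $\{1\le\xi\le2,\ |z'|\le t/b\}$ has measure $\gtrsim\mu$, and $\psi\le0$ on it.

If $\lambda<1$, take $t=-1/\lambda$. We may assume $b\lambda\ge k$, so $|t|\le b/k$. The first term in $\psi$ is at least $b|z'|/k+\xi/\lambda$. For $\xi<0$ the second is at least $2|\xi|/\lambda$. Averaging the two when $\xi<0$, we get for all $\xi$
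$$\psi\ge\tfrac12\big(b|z'|/k+|\xi|/\lambda\big).$$
Hence $\mathbb Eg\lesssim\lambda b^{1-k}=\mu$. The set $\{\lambda\le\xi\le2\lambda,\ |z'|\le1/b\}$ has measure $\gtrsim\mu$, and $\psi\le3$ on it.

In both cases $|a_j|\le b$.

**step 2.** The average $\bar R(\theta)=\frac1{k+1}\sum_jR(\theta(b,a_j),\theta)$ is convex. It is invariant under the finite group generated by:

- the symmetries of the simplex, acting on $W$ and on the visible labels;
- the map $-\mathbf I$ on $W^\perp$;
- the permutations of the hidden labels.

Averaging $\theta$ over this group cannot increase $\bar R$. The result has the form $\theta(\beta,0)$. Indeed, the stabilizer of $v_j$ fixes only $\mathbb Rv_j$, and the whole group fixes only the origin. At $\theta(\beta,0)$ all terms of $\bar R$ are equal. Lemma 5 therefore gives, for every $\theta$,
$$\max_jR(\theta(b,a_j),\theta)\gtrsim\mu\lambda b.$$

**step 3.** Run the estimator on a sample from the model with the hidden classes deleted. By step 2, there is $j$ such that $R(\theta(b,a_j),\hat\theta)\gtrsim\mu\lambda b$ with probability at least $1/c$. The total variation distance between this sample and one from $\theta(b,a_j)$ is at most $n\mathbb Eg\le C_0\kappa$. Choose $\kappa\le1/(2cC_0)$. ∎

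### B.3 Proof of Proposition 7

Let $u$ be uniform on the unit sphere of a $d'$-dimensional space. A cap $\{u:u\cdot e>1/2\}$ with $|e|=1$ has probability at most $e^{-d'/8}$. The continuum Fano inequality [15] thus gives, for any estimate $\hat a$,
$$\mathbb P(\hat a\cdot u>|\hat a|/2)\le\frac{8\,(I(u;\text{sample})+\log2)}{d'}.\tag{11}$$

Take $u\in W^\perp$, so $d'=d-k\ge\max\{d/2,64\}$. Set
$$\mu=\kappa d/n,\qquad r=\mu^{1/k},\qquad\lambda=r/2,\qquad a=bru.$$
By assumption $br$ is large, and (2) gives $\mu\lambda b^2\le1$.

**step 1.** By (4), (5) and $br\ge1$, we have $g\le c\exp(u\cdot x-|z|/(kr))$. Since $u\cdot x$ and $z$ are independent,
$$\mathbb E[g\,(1+|z|/r)]\lesssim r^k=\mu.$$
Consider the reference model with hidden probability $\frac12e^{-|z|/r}$ and the true relative probabilities among visible classes. It does not depend on $u$. At a given $x$, the divergence from the true model to it is at most $g(1+|z|/r)+e^{-|z|/r}$. Hence $I(u;\text{sample})\lesssim n\mu=\kappa d$. For small $\kappa$, the right side of (11) is at most $1/2$.

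**step 2.** Average $\hat\theta$ over the symmetries of the simplex. These fix every $\theta(b,bru)$, so by convexity no risk increases. After subtracting a common vector from all rows, the result is $\theta(\beta,\hat a)$ with $\hat a\in W^\perp$.

With probability at least $1/2$ we have $\hat a\cdot u\le|\hat a|/2$, and then $\gamma\{u\cdot x\ge1,\ \hat a\cdot x\le0\}\gtrsim1$. Intersect this set with the independent event $r/2\le|z|\le r$. The intersection has measure $\gtrsim\mu$, and $\psi\le0$ on it. Lemma 5 gives $R\gtrsim\mu rb$. The probability bound holds on average over $u$, hence for some $u$. ∎

### B.4 Proof of Theorem 1

It suffices to prove the bound for the largest term of (1).

For $d/n$, let $\theta_*=(ru,0,\dots,0)$ with $|u|=1$ and $r^2=\kappa d/n$. This parameter lies in $\Theta_1$, so Lemmas 8 and 9 give $R\gtrsim\phi(|\hat a-ru|)$, where $\hat a=\hat\theta_1-\hat\theta_c$. By Hoeffding's lemma, the divergence of the sample from its law at $\theta=0$ is at most $\kappa d/8$. Therefore, for some $u$, $|\hat a-ru|\ge r/2$ with probability at least $1/4$. For $d\ge64$ this follows from (11). For $d<64$ it follows from Pinsker's inequality at two points $\pm u$.

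Proposition 6 gives the third term unless that term is $\lesssim1/n$. Proposition 7 gives the second term unless it is $\lesssim d/n$ or $d<2c+64$. In the last case the second term is
$$\lesssim\frac1n\Big(\frac{B^k}n\Big)^{1/k}\le\frac1n\Big(1+\min\Big\{B,\frac{B^k}n\Big\}\Big),$$
which is already covered. ∎

## C Proof of Theorem 2(1)

By Lemma 9 it suffices to prove the following statement. We use convex localization, as in [2, 5], and Mendelson's small-ball method [16] on each pairwise measure.

**Proposition 10.** Put $N=\tilde d+\log(1/\delta)$. There is a universal $C$ such that, if $n\ge CN/w$, the MLE exists and satisfies $R\le CN/n$ with probability at least $1-\delta$.

*Proof.* All constants in this proof are universal, and $\Delta_c=0$.

**step 1.** Fix $i\ne j$, and put $\omega=h_ih_j\le1$ and $\mathbf M=\mathbb E_{ij}xx^\top$. The map $t\mapsto\omega\phi(t/\omega)$ is 2-Lipschitz and vanishes at zero. Symmetrization and contraction [17] give
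$$\mathbb E\sup_{\|u\|_{ij}=1}\big|(P_n-\mathbb E)\,\omega\phi(u\cdot x)\big|\le8\sqrt{\frac{\mathbb E[\omega^2x^\top\mathbf M^{-1}x]}n}\le8\sqrt{\frac{w_{ij}d}n}.$$
These functions take values in $[0,1]$ and have variance at most $w_{ij}$. By Talagrand's inequality [17], with probability $1-\delta/2$ the supremum is at most $C(\sqrt{w_{ij}N/n}+N/n)$ for all pairs.

Lemma 8(1) and $nw\ge CN$ now give $P_n\omega\phi(u\cdot x)\ge\kappa w_{ij}$ whenever $\|u\|_{ij}=1$. Note that $\phi(rt)\ge r^2\phi(t)$ for $0\le r\le1$. By (7) and Lemma 8(3),
$$P_nD_\Delta\ge\kappa\|\Delta\|_{\mathbf H_p}^2\qquad\text{whenever }\|\Delta\|_{\mathbf H_p}^2\le w.$$

**step 2.** The derivative of the loss at $\theta_*$ in direction $\Delta$ is the centered variable $\zeta=\sum_jh_j(\Delta_j-\Delta_y)\cdot x$. For $\|\Delta\|_{\mathbf H_p}=1$ and $r\ge2$, Jensen's inequality and Lemma 8(1) give
$$\mathbb E|\zeta|^r\le2(Cr)^r\sum_{i<j}w_{ij}\|\Delta_{ij}\|_{ij}^r\le2(Cr)^rw^{1-r/2}.$$
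Apply Bernstein's inequality on a $1/2$-net of the unit sphere. With probability $1-\delta/2$,
$$\|\nabla Q_n(\theta_*)\|_{\mathbf H_p^{-1}}\le C\Big(\sqrt{N/n}+\frac N{n\sqrt w}\Big)\le2C\sqrt{N/n}.$$

**step 3.** We have
$$Q_n(\theta_*+\Delta)-Q_n(\theta_*)=\langle\nabla Q_n(\theta_*),\Delta\rangle+P_nD_\Delta.$$
By steps 1 and 2, this is positive on a sphere $\|\Delta\|_{\mathbf H_p}^2=C'N/n\le w$. By convexity a minimizer exists, and every minimizer lies inside that sphere. There $\|\Delta_{ij}\|_{ij}^2\le C'N/(nw)$ is small. Summing the moment bounds gives
$$\mathbb E_{ij}\cosh(\Delta_{ij}\cdot x)-1\le C\|\Delta_{ij}\|_{ij}^2.$$
Lemma 8(3) and (7) finish the proof. ∎

## D Proof of Theorem 2(2)

Write $\theta=\theta_*$, and use the notation of Appendix A.2 for this parameter, with $z=P_Vx$. For $\theta'\in\Theta_B$, let $h_i'$ and $m_i'$ be its probabilities and deficits. Define
$$\mathcal H^2=\mathbb E\sum_i\big(\sqrt{h_i}-\sqrt{h_i'}\big)^2.$$

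### D.1 Supporting lemma

The lemma shows that a large deficit on the true label cannot be confined to a very small set.

**Lemma 11.** Suppose that $\mathcal H^2\le\epsilon$, and put $T_*=1+B\epsilon^{1/k}$.

1. For all $i,j,x$, we have $|(\theta_i'-\theta_j')\cdot x|\lesssim T_*(|x|+|Ax|)$.
2. Fix $i,l$. Let $u=P_V(\theta_l'-\theta_i')$, $K=\{z\in V:|z|\le1,\ m_i(z)\le1\}$ and $T=\max_Ku\cdot z$. If $T\ge CT_*$, then
$$\mathbb P(y=i,\ u\cdot z\ge T/4)\gtrsim TB^{-k}.$$

*Proof.* Assume $d\le2c$. Call $x$ *separating* if some class $j$ has $m_j(x)\le1$ and $m_j'(x)\ge1+\log(4c)$. By (8), the integrand of $\mathcal H^2$ is $\gtrsim1$ there. The separating points of norm at most $C$ therefore have volume $\lesssim\epsilon$.

**step 1.** We prove (1). By homogeneity, take $|x_0|\le1$ and $|Ax_0|\le1/2$. Suppose that $U=(\theta_i'-\theta_j')\cdot x_0\le B$ exceeds a large constant. Lemma 9 applied to $4\theta'/U$ shows that
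$$S=\{|x|\le1,\ m_i'\le U/4,\ m_j'\le U/4\}$$
has volume $\gtrsim(U/B)^k$.

For $x\in S$ choose a class $j_0$ with $m_{j_0}(x)=0$. Then $m_{j_0}(x\pm x_0)\le1$. Either $(\theta_i'-\theta_{j_0}')\cdot x_0\ge U/2$ or $(\theta_j'-\theta_{j_0}')\cdot(-x_0)\ge U/2$. Hence $m_{j_0}'\ge U/4$ at one of $x\pm x_0$, and that point is separating. Thus $(U/B)^k\lesssim\epsilon$, proving (1).

**step 2.** For (2), let $z_0\in K$ attain $T$. Suppose that a box contained in $CK$ has $|u\cdot z|\le T/4$ throughout. Its translates by $tz_0$, for $t\in[1/2,1]$, lie in $(C+1)K\cap\{u\cdot z\ge T/4\}$. The density of $z$ jointly with $y=i$ is $\gtrsim1$ there. It suffices to find disjoint translates of total volume $\gtrsim TB^{-k}$.

If $s_{k+1}\le1$, use $F$ from (9). By (1), $|u\cdot z|\lesssim T_*$ on $F$. The component of $u$ along $e_{k+1}$, if present, is also $\lesssim T_*$. So $|e_j\cdot z_0|\gtrsim T/B$ for some $j\le k$. There are $\gtrsim\bar s_jT/B$ disjoint translates, which is enough by (9).

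From now on let $s=s_{k+1}>1$, and put $\alpha=B/s_k$.

**step 3.** We claim that
$$U:=|u\cdot e_{k+1}|\lesssim T_*+\alpha s.\tag{12}$$
Let $V_0=\mathrm{span}(e_1,\dots,e_k)$. On $\mathbf 1^\perp$, the map $P_{V_0}A^\top$ has singular values $s_1,\dots,s_k,0$. Its restriction to any plane thus has norm at least $s_k$. Apply this to the plane spanned by the coordinate differences for two distinct pairs of classes. It follows that $|P_{V_0}(\theta_j-\theta_{j'})|\gtrsim s_k$ for all pairs except at most one.

Remove thin slabs from the unit ball of $V_0$. On a symmetric set of at least half its volume, all nonexceptional pairs have logit gap at least $\kappa s_k$. The top two and bottom two classes form different pairs. Hence at $z$ or $-z$ the top class leads all others by $\kappa s_k$. This gives a quarter of the ball with such a lead.

Suppose that $U\ge C(1+\alpha s)$, and scale this set by $U/(8B)$. At each of its points $z$, the top class $j$ leads by at least $2s$. It remains on top at $z+te_{k+1}+x^\perp$ for $|t|\le1$ and $x^\perp\in V^\perp$.

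Some class $j'$ has $|(\theta_{j'}'-\theta_j')\cdot e_{k+1}|\ge U/2$. For $t$ in an interval of length $1/2$, and $x^\perp$ in half of the unit ball, we get $m_j'\ge U/4-U/8$. These points are separating. Thus $(U/B)^k\lesssim\epsilon$, which proves (12).

**step 4.** Let $z_1\in V$ solve $(\theta_j-\theta_i)\cdot z_1=1$ for all $j\ne i$. Then $|Az_1|\le1$ and $|z_1|\le1$. By (1), $u\cdot(z_0-z_1)>0$. Also $m_i(z_0-z_1)=0$.

If $|z_0|<1$, a small step along $z_0-z_1$ would stay in $K$ and increase $u\cdot z$. Hence $|z_0|=1$ and $|Az_0|\ge s$. By (12), $T\le\alpha|Az_0|+C(T_*+\alpha s)$. Therefore
$$|Az_0|\gtrsim\max\{s,T/\alpha\}.$$

Let $r$ be the point of $[1,s]$ closest to $\kappa T/\alpha$. By (12), $|u\cdot z|\lesssim\alpha r+T_*$ on $F_r$. When $r=1$, part (1) gives $|u\cdot z|\lesssim T_*$ instead. In both cases $|u\cdot z|\le T/4$, for small $\kappa$ and large $C$.

There are $\gtrsim|Az_0|/r$ disjoint translates, and $r^k\ge r\gtrsim\min\{s,T/\alpha\}$. By (10) their total volume is
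$$\gtrsim\frac{r^k|Az_0|}{s_1\cdots s_ks}\gtrsim\frac{T/\alpha}{s_1\cdots s_k}\gtrsim TB^{-k}.\qquad∎$$

### D.2 Proof of the bound

Put $\Lambda=\log(2nB/\delta)$, $\epsilon=Cd\Lambda/n$, $\epsilon_1=C\Lambda/n$ and $f=\log(h_y/h_y')$. The constrained MLE $\theta'$ satisfies $P_nf\le0$. The Hellinger bound and the truncation below are classical; see Wong and Shen [18].

**step 1.** With probability at least $1-\delta$, all of the following hold.

- **(a)** Every $\theta'\in\Theta_B$ with $P_nf\le0$ has $\mathcal H^2\le\epsilon$ and $P_n(f-2)_+\le\epsilon$.
- **(b)** $P_n(|v\cdot x|-\Lambda)_+\le\epsilon$ for all $|v|\le1$, and $m_y(x)\lesssim\Lambda$ at every sample point.
- **(c)** Every event $\{y=i,\ u\cdot z\ge t\}$ with $u\in V$ and probability at least $\epsilon_1$ has empirical frequency at least half its probability.

To see this, note that a fixed function $\varphi$ satisfies $P_n\varphi\le\log\mathbb Ee^\varphi+t/n$ with probability $1-e^{-t}$. We make three choices.

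- For $\varphi=-f/2$ we have $\mathbb Ee^\varphi=1-\mathcal H^2/2$. This gives $\mathcal H^2\le P_nf+2t/n$.
- For $\varphi=\log\frac{1+e^{-f}}2\ge\frac12(-f+(f-2)_+)$ we have $\mathbb Ee^\varphi=1$. This gives $P_n(f-2)_+\le P_nf+2t/n$.
- For $\varphi=(|v\cdot x|-\Lambda)_+$ we have $\mathbb Ee^\varphi\le1+4/n$.

Take a union bound over $\eta$-nets of $\Theta_B$ (with $\theta_c=0$) and of the unit ball, where $\eta=\delta/(nd)$. Their log-cardinalities are $\lesssim d\Lambda$. Moving to a net point changes $f$ and $v\cdot x$ by at most $2\eta|x|$, and costs at most $2\eta\sqrt d$ in squared Hellinger distance. By Markov's inequality, $\eta P_n|x|\lesssim1/n$ with probability $1-\delta/10$. This proves (a) and the first part of (b).

The second part of (b) follows from $\mathbb P(m_y(x)>t)\le ce^{-t}$. For (c), each $i$ gives a class of events of VC dimension at most $c$. The relative deviation inequality [19, Theorem 5.1] gives $\mathbb P(S)-P_n(S)\lesssim\sqrt{\mathbb P(S)\Lambda/n}$ uniformly over them.

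**step 2.** Let $\tau=C'T_*\Lambda^2$ with $C'$ large. We have $R=\mathbb E[e^{-f}-1+f]$, and pointwise
$$e^{-f}-1+f\le C\tau(1-e^{-f/2})^2+(f-\tau)_+.$$
Hence $R\le C\tau\epsilon+\mathbb E(f-\tau)_+$.

Decompose $\theta_l'-\theta_i'=u_{il}+u_{il}^\perp$ along $V$ and $V^\perp$. Lemma 11(1) gives $|u_{il}^\perp|\lesssim T_*$, so $\mathbb E(|u_{il}^\perp\cdot x|-\tau/3)_+\lesssim T_*/n$. Since $f\le\log c+m_y'$,
$$R\lesssim\tau\epsilon+\sum_{i,l}\mathbb E\big[1_{y=i}(u_{il}\cdot z-\tau/3)_+\big].\tag{13}$$

**step 3.** Fix a term, and let $u$, $K$ and $T\le B$ be as in Lemma 11. Put $\|z\|_K=\max\{|z|,m_i(z)\}$. Then $u\cdot z\le T\|z\|_K$, and $\mathbb P(y=i,\|z\|_K>t)\lesssim e^{-t}$. If $T\le CT_*\Lambda$, the term is $\lesssim T_*\Lambda/n$ once $C'\ge3C$.

Suppose instead that $T>CT_*\Lambda$, and put $\mu=\mathbb P(y=i,\ u\cdot z\ge T/4)$. The density of $z$ jointly with $y=i$ is $\lesssim e^{-\|z\|_K}$. By homogeneity, the term is at most a constant times
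$$\int_Ve^{-\|z\|_K}(u\cdot z)_+\,dz\asymp\int_K(u\cdot z)_+\,dz\le T\,\mathrm{vol}(K\cap\{u\cdot z\ge0\})\lesssim T\mu.$$
For the last inequality, translate the set by the maximizer $z_0$. It then lies in $2K\cap\{u\cdot z\ge T\}$.

**step 4.** If $\mu<\epsilon_1$, Lemma 11(2) gives $T\mu\lesssim\epsilon_1\min\{B,B^k\epsilon_1\}$.

If $\mu\ge\epsilon_1$, then by (c) at least $n\mu/2$ sample points have $y=i$ and $u\cdot z\ge T/4$. Write $u_{il}^\perp=C_2T_*v$ with $|v|\le1$. By (8) and (b), these points satisfy $f\ge T/4-C_2T_*|v\cdot x|-C_3\Lambda$. Since $T>CT_*\Lambda$ with $C$ large, they satisfy
$$(f-2)_++C_2T_*(|v\cdot x|-\Lambda)_+\ge T/8.$$
Averaging over the sample and using (a) and (b) gives $T\mu\lesssim T_*\epsilon$.

Substituting in (13),
$$R\lesssim\Lambda^2\epsilon(1+B\epsilon^{1/k})+\epsilon_1\min\{B,B^k\epsilon_1\}\lesssim\Lambda^4\Phi.\qquad∎$$

## E Proof of Theorem 4

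**step 1.** Let $\Delta_c=0$ and keep only the pairs $(i,c)$ in (7). Lemmas 8(2) and 9 give $\rho\le2B^2/w\lesssim B^{k+2}$.

For the reverse inequality take $\theta_*=\theta(b,0)$ from §4.1, with a visible reference class. Let $\Delta$ move one hidden row by $v_0$. By (4) and (5),
$$\|\Delta\|_{\mathbf H_p}^2\le\mathbb E[g|z|^2]\le c\,\mathbb E\big[e^{-b|z|/k}|z|^2\big]\lesssim B^{-k-2}.$$

**step 2.** By (7) and Lemma 8(2), inequality (3) follows coordinate by coordinate from
$$\mathrm{Var}(f_y)\le6B\,\mathbb E\,\mathrm{Var}(f_y\mid x)\qquad\text{for all }f\in\mathbb R^c.\tag{14}$$
Indeed, $\mathrm{Var}(f_y)=\sum_{i<j}\pi_i\pi_j(f_i-f_j)^2$ and $\mathbb E\,\mathrm{Var}(f_y\mid x)=\sum_{i<j}w_{ij}(f_i-f_j)^2$.

Normalize $\theta_{*,c}=0$ and define
$$\Psi(x)=\log\sum_le^{\theta_{*,l}\cdot x},\qquad G(x)=\mathbb E[f_y\mid x],\qquad\mathbf N=\mathbf I+\frac{\nabla^2\Psi}{2B}.$$
Then $|\nabla\Psi|\le B$, $\nabla^2\Psi=\mathrm{Cov}(\theta_{*,y}\mid x)$ and $\nabla G=\mathrm{Cov}(f_y,\theta_{*,y}\mid x)$. Cauchy–Schwarz gives
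$$\|\nabla G\|_{\mathbf N^{-1}}^2\le2B\,\mathrm{Var}(f_y\mid x).$$

The potential of the measure $\nu\propto e^{-\Psi/(2B)}\gamma$ has Hessian $\mathbf N$. The Brascamp–Lieb inequality [20] therefore states that $\mathrm{Var}_\nu\varphi\le\int\|\nabla\varphi\|_{\mathbf N^{-1}}^2\,d\nu$. Following the perturbation idea of [21], apply it to $\varphi=(G-a)e^{\Psi/(4B)}$, with $a\in\mathbb R$ chosen so that $\int\varphi\,d\nu=0$. This gives
$$\mathbb E(G-a)^2\le2\,\mathbb E\|\nabla G\|_{\mathbf N^{-1}}^2+\tfrac18\mathbb E(G-a)^2.$$
Hence $\mathrm{Var}(G)\le5B\,\mathbb E\,\mathrm{Var}(f_y\mid x)$. The law of total variance and $B\ge1$ give (14). ∎
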